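# The limits of fixed representations in balancing relational generalization and memorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel models with exchangeable representations can solve transitive inference (TI) on lists of any length, yet one exception can make them generalize incorrectly. Could a better representation remove this weakness? We consider an arbitrary bounded representation of pairs from an infinite pool of items. Its linear readout is trained with fixed $L_2$-regularization and a fixed smooth convex loss, such as squared error or cross-entropy. We prove that such a model either predicts zero on every untrained pair or errs on some list with at most one exception, when the test includes comparisons with the two items of the exception. For kernels that treat the two input positions symmetrically, we classify all models that never err on plain TI: each combines a ranking system with a lookup table. Every one of these that solves TI reverses an inference across an exception on sufficiently long lists. Finally, learned features can remove the obstruction. If a three-layer linear network and a lookup table are trained jointly with squared error and suitable fixed hyperparameters, every global minimizer solves TI with an exception at every length. Two layers are not enough.

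## 1 Introduction

A learner who knows that $A>B$ and $B>C$ should expect $A>C$. It should also be able to record a comparison that violates this rule without losing the rule elsewhere. Cheng and Lippl [1] turned this demand into a task, transitive inference with exceptions, and solved it exactly for ridge regression with exchangeable kernels. These models learn a ranking system. An exception distorts the ranks near it and can reverse inferences between items on its two sides.

Exchangeable representations are a very small family, and those of pretrained networks or brains need not belong to it. So the analysis leaves a basic question open. Is the conflict between the rule and its exceptions an accident of one family of models, or does it constrain any learner that reads out a fixed representation? In the first case, better pretraining or meta-learning could resolve it. In the second, a different kind of learning is needed.

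We study this question for a single model that must handle lists of every length, drawn from an infinite pool of items. The representation is bounded but otherwise arbitrary. The regularization and the smooth convex loss are fixed. We obtain three results:

1. **No such model both generalizes and tolerates exceptions.** If it never errs on lists with at most one exception, it is a pure lookup table (Theorem 1). Here the test of [1] is extended by comparisons with the two items of the exception.
2. **Transitive inference forces a ranking system.** Among kernels that treat the two input positions symmetrically, we determine exactly which never err on TI (Theorem 2). All those that solve TI show the reversal found in [1] on long lists, under the original test (Theorem 3).
3. **Depth can resolve the conflict.** With fixed hyperparameters, the global minimizers of a three-layer linear network trained alongside a lookup table solve every instance. Those of a two-layer network do not (Theorem 5).

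The negative results concern only the signs of predictions, and assume neither response noise nor a minimum margin. This makes them specific to exceptions, since plain TI is solvable at every length by the same standard.

## 2 Related Work

**Kernel theories of relational learning.** Lippl et al. [2] showed that exchangeable kernel models solve TI through an emergent ranking system, and [1] computed the effect of an exception. Lippl and Stachenfeld [3] characterized compositionally structured kernels and conjectured that their limitations are also relevant to unstructured representations. These works deduce behavior from an assumed geometry, whereas we deduce the geometry from behavior. Closest in spirit, Chang et al. [4] derive constraints on features from the requirement that first-order updates respect logical operations. Our hypothesis concerns only the signs of a fully trained model.

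**Fixed and learned features.** Standard separations between kernels and networks bound sample size or width [5, 6]. Ours holds at infinite width and on a fixed set of premises. Farné et al. [7] analyze rules and memorized facts on Gaussian inputs, and observe in experiments that learned features ease the trade-off. Feature learning does not help automatically: it can impair TI [2].

**Techniques.** Rankings that solve a regularized Laplacian system go back to Chebotarev [8]. Our generic items adapt spreading models and iterated limits from Banach space theory [9, 10], and our decay estimate is a discrete hole-filling argument [11]. The penalty induced by weight decay in deep linear networks is known [12], as is the preference for deeper components in sums of models [13].

## 3 Setup

### 3.1 Task Setup

The pool of items is $\mathbb N=\{1,2,\dots\}$. A **premise** $u>v$ supplies two examples: $(u,v)$ with label $+1$ and $(v,u)$ with label $-1$. A list is any sequence of distinct items $I_1,\dots,I_n$.

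**Transitive inference** trains on the premises $I_j>I_{j+1}$ and tests all other pairs in the list. The correct label of a test pair $(I_j,I_k)$ is always $\operatorname{sign}(k-j)$.

**Transitive inference with an exception** adds a premise $I_p>I_q$ with $p\ge q+2$. The items $I_q,\dots,I_p$ form the *loop*. The items before and after it form the two *sections*. We use two tests:

- The **standard test** [1] contains the untrained pairs whose items both lie in the sections.
- The **extended test** also contains the untrained pairs of a section item with $I_p$ or $I_q$.

Each label in either test follows from a chain of premises and is contradicted by none. Transverse patterning is the case $q=1$, $p=n$.

The margin of a prediction $f(x)$ with label $y$ is $yf(x)$. A model **solves** a task if all training and test margins are positive. It **errs** if some test margin is negative. A model that predicts zero on the test pairs therefore neither errs nor solves the task.

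### 3.2 Model Setup

A **kernel model** consists of a bounded map $\phi$ from ordered pairs of distinct items to a real Hilbert space, together with a loss $\ell$. On a training set $\mathcal D$ it predicts $f(x)=\langle w,\phi(x)\rangle$, where $w$ minimizes

$$\tfrac12\|w\|^2+\sum_{(x,y)\in\mathcal D}\ell\big(y\langle w,\phi(x)\rangle\big).\tag{1}$$

We assume that $\ell$ is nonnegative and convex, that $\ell'$ is $\beta$-Lipschitz, that $\ell'(0)<0$, and that $\ell'$ is strictly increasing where it is negative. This covers all positive multiples of squared error, cross-entropy and the squared hinge loss, so any fixed regularization strength is allowed. Rescaling $\ell$, we may assume $\|\phi\|\le1$. We write $K(x,x')=\langle\phi(x),\phi(x')\rangle$.

Minimum-norm interpolation and maximum-margin classification are also covered when $K\succeq\alpha\,\mathrm{Id}$ for some $\alpha>0$. Their test predictions equal those of (1) with kernel $K-\alpha\,\mathrm{Id}$ and loss $(1-z)^2/2\alpha$ or $(1-z)_+^2/2\alpha$, respectively.

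A model is **side-symmetric** if $K((u,v),(u',v'))=K((v,u),(v',u'))$ for all pairs. Exchangeable kernels have this property, as does every representation with $\phi(v,u)=-\phi(u,v)$. It does not require different items to be treated alike.

## 4 Theoretical Results

### 4.1 Main Theorem

**Theorem 1.** *Suppose that a kernel model errs on no TI task and, under the extended test, on no TI task with an exception. Then in each of these tasks it predicts exactly zero on every untrained pair. In particular, no kernel model solves all of them.*

**Proof sketch.** We separate a few chosen items by long runs of generic items, obtained as limits within the pool. The middle of such a run carries almost no information about its place in the list. A model that never errs must therefore predict almost zero there. This fixes the dual coefficients along every run, whether or not an exception is present. Adding an exception then changes the weights as if that premise had been learned alone, and the change must be invisible on every other pair. Since any premise can serve as the exception, all premises are stored without generalization. Appendices A and B give the proof.

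### 4.2 Transitive Inference Forces a Ranking System

The predictions of a side-symmetric model depend only on
$$\psi(u,v):=\tfrac12\big(\phi(u,v)-\phi(v,u)\big).$$
Put $R(z):=-2\ell'(z)$.

**Theorem 2.** *A side-symmetric kernel model errs on no TI task if and only if*

$$\psi(u,v)=s_{uv}(\sigma_u-\sigma_v)+\zeta_{uv},\tag{2}$$

*where $\zeta_{vu}=-\zeta_{uv}$, the vectors $\sigma_u$ and $\zeta_{uv}$ ($u<v$) are mutually orthogonal, and the gains $s_{uv}>0$ satisfy*

$$1/s_{uv}=R\big(\|\zeta_{uv}\|^2/s_{uv}\big).\tag{3}$$

*If all these vectors are nonzero, the model solves every TI task and every transverse patterning task.*

In [1], exchangeability is used to split the representation into a compositional and a conjunctive population. Theorem 2 shows that this split is necessary. The vectors $\sigma_u$ form the first population and the vectors $\zeta_{uv}$ the second. On untrained pairs,
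$$f(u,v)=s_{uv}(r_u-r_v),\qquad r_u:=\langle w,\sigma_u\rangle ,$$
so choices follow a ranking. Up to isometry, the only freedom in $\psi$ is the salience of each item and each conjunction. In particular, any nonzero similarity $\langle\psi(x),\psi(x')\rangle$ between pairs with no common item causes an error on some list.

### 4.3 A Mechanistic Explanation for the Failure

Let $C_v=\|\sigma_v\|^2$, and let $b_v$ be the number of premises that item $v$ wins minus the number it loses. Appendix C shows that the ranks obey

$$r_v=C_v\Big(b_v-\sum_{e\text{ won by }v}j_e+\sum_{e\text{ lost by }v}j_e\Big),\tag{4}$$

where $j_e$ has the sign of the rank difference across premise $e$. These are the equations of a leaky electrical network with sources $b_v$.

In plain TI, the only source is the first item and the only sink is the last. Their effect fades along the list but keeps the right sign. An exception adds an equally strong source at $I_p$ and sink at $I_q$. On a long list these dominate their neighborhood.

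**Theorem 3.** *Let a side-symmetric kernel model solve every TI task. Then at most one item has $\sigma_u=0$. Fix any loop and any two neighbors $I_{q-1},I_{p+1}$ that avoid this item. Whenever both sections are long enough,*
$$f(I_{q-1},I_{p+1})<0,$$
*whichever items fill the rest of the list. Hence no side-symmetric kernel model solves all lists with at most one exception, even under the standard test.*

Boundedness is essential here.

**Proposition 4.** *With squared error, there is an unbounded side-symmetric representation that solves all lists with at most one exception under the standard test.*

## 5 Learning the Representation

Cheng and Lippl [1] suggest processing rules and exceptions in separate streams. By Theorem 1 this is not enough if both streams are fixed, bounded, and trained jointly through (1). We therefore let the rule stream learn its features.

Let $x_{u,v}$ concatenate the one-hot vectors of $u$ and $v$, and consider

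$$f(u,v)=W_k\cdots W_1x_{u,v}+\sqrt\alpha\;t_{u,v}.\tag{5}$$

The hidden widths are arbitrary, and $t$ has one entry per ordered pair. The objective is the summed squared error plus $1/c$ times the sum of all squared parameters, with $0<\alpha,c<\infty$.

**Theorem 5.**

1. *Let $k=3$, $\alpha+1/c\le1/256$ and $\alpha c\ge1$. On every list with at most one exception, every global minimizer has training margins at least $0.49$ and extended test margins at least $0.98$.*
2. *Let $k=2$. For all $\alpha$ and $c$, there is a list with an exception on which no global minimizer passes the standard test.*

A ranking of $n$ items with unit steps has norm of order $n^{3/2}$. Under weight decay, a stream of depth $k$ pays order $n^{3/k}$ for it, whereas memorizing the premises costs order $n$. At three layers the cost of the rule per premise stops growing. The network then adjusts the salience of its own ranking system to the length of the list.

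## 6 Discussion

The reversal discovered in [1] does not depend on exchangeability or on squared error. Among side-symmetric kernel models, the ability to do TI on every list determines a mechanism, and that mechanism responds to an exception as it does to the two ends of a list. No way of choosing a bounded representation in advance avoids this. Adapting it during learning can.

Our negative results give no bound on the length at which errors first appear, and they do not cover models retuned for each length. Without side symmetry, we do not know whether the standard test suffices in Theorem 1. Theorem 5 concerns global minimizers of a specific architecture. Whether gradient descent finds a similar solution in standard nonlinear networks is a natural next question.

## Appendix A: Prerequisites

### A.1 The dual equations

The minimizer of (1) is $w=\sum_{x\in\mathcal D}a_x\phi(x)$, where $a_x=-y_x\ell'(y_xf(x))$. We write this as $a=F(Ka)$. The map $F$ acts coordinatewise by nonincreasing $\beta$-Lipschitz functions. Since $\ell\ge0$ implies $\ell'^2\le2\beta\ell$, comparison with $w=0$ gives

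$$\|a\|^2\le2\beta\,\ell(0)\,|\mathcal D|.\tag{S1}$$

**Lemma 1.** *Let $T$ be a square matrix with nonnegative quadratic form. If $a=F(Ta+z)$ and $a'=F(Ta'+z')$, then $\|a-a'\|\le\beta\|z-z'\|$.*

*Proof.* Let $\delta=a-a'$. Monotonicity and the Lipschitz bound, applied in each coordinate, give
$$\|\delta\|^2/\beta\le-\delta^\top(T\delta+z-z')\le\|\delta\|\,\|z-z'\|.\qquad\square$$

We call $z$ the *input*. Lemma 1 and (S1) show that the dual solution is unique and that predictions depend continuously on the Gram matrix.

### A.2 Generic items

Call the items of $\mathbb N$ *real*, and add *generic* items $\omega_1<\omega_2<\cdots$. Fix a nonprincipal ultrafilter on $\mathbb N$. To evaluate an expression containing generic items, replace them by integer variables and take ultrafilter limits one at a time, starting with the largest generic item.

This extends $K$ to the enlarged pool. It also defines $\bar\phi(x)$ as an iterated weak limit of $\phi$, which exists because the unit ball is weakly compact. Set
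$$T(x,x'):=K(x,x')-\langle\bar\phi(x),\bar\phi(x')\rangle .$$

**Lemma 2.**

1. *$T$ is positive semidefinite, and $T(x,x')=0$ unless $x$ and $x'$ share a generic item.*
2. *$T$ and $\bar\phi$ are unchanged by order-preserving relabelings of the generic items.*
3. *If the model never errs on a family of tasks, the same holds when the lists contain generic items.*

*Proof.* The norm is weakly lower semicontinuous. Applied to linear combinations of features, this shows $T\succeq0$. If $x,x'$ share no generic item, each limit acts on just one factor of their inner product and replaces it by its weak limit, so $T(x,x')=0$. Part 2 holds by construction. Part 3 follows from continuity in the Gram matrix, since limits preserve nonnegative margins. $\square$

We group the two orders of a pair into one *edge* $e$. The order with the smaller item first is listed first, and real items count as smaller than generic ones. Then $a_e$ and $f(e)$ lie in $\mathbb R^2$, and $T(e,e')$ is a $2\times2$ block. Let $\Phi(e)$ have the two vectors $\bar\phi$ as columns. We have

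$$f(e)=\Phi(e)^*\bar w+\sum_{e'\text{ trained}}T(e,e')a_{e'},\qquad\bar w:=\sum_{e'\text{ trained}}\Phi(e')a_{e'}.\tag{S2}$$

By Lemma 2, $\Phi(e)$ takes one value $G$ on all edges between generic items. It takes one value $U_u$ on all edges between a real item $u$ and a generic item.

### A.3 Spaced tasks

A *spacer* is a run of $L$ consecutive generic items in increasing order. A *spaced task* is a list in which at least two disjoint spacers alternate with nonempty *groups* of real items. It is *closed* if it begins and ends with a spacer. A real item is *interior* if there are spacers both before and after it.

A closed task may contain an exception between two consecutive one-item groups. Its loop then consists of these two items and the spacer between them.

In this subsection the model never errs on TI. For statements about tasks with an exception, it also never errs under the extended test. We fix the groups and let $L\to\infty$. The symbol $\approx$ denotes equality up to an error exponentially small in $L$.

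Number the inner edges of a spacer $1,\dots,L-1$. The edges joining it to real items, if present, are numbered $0$ and $L$. The matrix $T$ couples only equal or consecutive edges of the same spacer. Hence each spacer satisfies its own system $a=F(Ta+z)$. The input is $G^*\bar w$ on inner edges, and $U_u^*\bar w$ on an edge joining the spacer to $u$. Put $h=\lfloor L/2\rfloor$.

**Lemma 3.** *There are $a^\circ,g,g_u\in\mathbb R^2$, independent of $L$ and of the task, such that in every spaced task:*

- *$a_i\approx a^\circ$ for $|i-h|\le1$, in every spacer;*
- *$G^*\bar w\approx g$;*
- *$U_u^*\bar w\approx g_u$ for every interior real item $u$.*

*Proof.* **Spacers agree in the middle.** Let $\delta_i$ be the difference between the coefficients of two spacers in the same task, and let $E_k=\sum_{|i-h|\le k}\|\delta_i\|^2$. For $1\le k\le L/3$ and large $L$, the two spacers obey the same equations on this window. Their inputs differ only through the two neighboring edges.

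Lemma 1 gives $E_k\le M(E_{k+1}-E_k)$ for a constant $M$. Thus $E_k\le\frac{M}{1+M}E_{k+1}$. Every $E_k$ is $O(L)$ by (S1), so $E_2\approx0$.

**Predictions vanish in the middle.** Abbreviate $\{\omega_i,\omega_j\}$ by $ij$ and set
$$T_0=T(12,12),\quad T_-=T(23,12),\quad T_+=T(12,23),$$
$$T_{\rm lo}=T(13,12),\quad T_{\rm hi}=T(13,23).$$
Let $A<A'$ be the two intervals of generic items used by the first and last spacers, in either order. For $|i-h|\le1$, let $x$ join the $i$th item of $A$ to the $(i+1)$th item of $A'$. By (S2),

$$f(x)\approx G^*\bar w+T_-a_{i-1}+(T_{\rm lo}+T_{\rm hi})a_i+T_+a_{i+1}.\tag{S3}$$

Now exchange the places of $A$ and $A'$ in the list. By Lemma 2, the training Gram matrix, indexed by position, is unchanged. So are the coefficients and $\bar w$. Thus (S3) holds for both lists with the same right-hand side. The labels of $x$ are opposite in the two lists, and the model errs on neither. Therefore $f(x)\approx0$.

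**This determines the coefficients.** The prediction on training edge $i$ is
$$G^*\bar w+T_-a_{i-1}+T_0a_i+T_+a_{i+1}.$$
By (S3) it is $\approx Pa_i$, where $P:=T_0-T_{\rm lo}-T_{\rm hi}$.

The quadratic form of $P$ is nonnegative. Indeed, assign the coefficients $\xi,-\xi,-\xi,\xi$ to the edges $13,14,23,24$. The quadratic form of $T$ then equals $4\xi^\top P\xi$.

We thus have $a_i=F(Pa_i+z)$ with $z\approx0$. By Lemma 1, these vectors converge as $L\to\infty$ to the unique solution of $a^\circ=F(Pa^\circ)$, and $a_i\approx a^\circ$. Equation (S3) at $i=h$ now gives
$$G^*\bar w\approx g:=-(T_-+T_{\rm lo}+T_{\rm hi}+T_+)a^\circ .$$

Finally, compare an interior item $u$ with item $h+1$ of the first spacer, and with item $h+1$ of the last. Both predictions are $\approx U_u^*\bar w-g_u$, where
$$g_u:=-\big(T(\{u,\omega_2\},12)+T(\{u,\omega_1\},12)\big)a^\circ .$$
Their labels are opposite, so $U_u^*\bar w\approx g_u$. $\square$

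Split each spacer into two *halves*, with edges $i\le h$ and $i>h$. Consider a half whose outer end is either an end of the list or an interior real item. Lemma 3 determines all its inputs up to $\approx$, including the input from the other half. By Lemma 1, its coefficients depend up to $\approx$ only on $L$, on which half it is, and on that real item.

Let $\theta_u^-$ and $\theta_u^+$ be the resulting contributions to $\bar w$ of a half just before and just after $u$. Let $\theta_0$ be the combined contribution of the two outermost halves in a closed task.

On each of these halves,

$$\sum_i\|a_i-a^\circ\|^2=O(1).\tag{S4}$$

To see this, take the vector equal to $a^\circ$ on inner edges and to $F(0)$ on the joining edge. Since $g+(T_-+T_0+T_+)a^\circ=Pa^\circ$, it solves the same system with a modified input. The modification is $O(1)$ on at most two edges and $\approx0$ elsewhere. Lemma 1 gives (S4).

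**Lemma 4.** *In a closed spaced task,*

$$\bar w\approx\theta_0+\sum_{\rm groups}\big(\theta^-_{\rm first\ item}+\theta^+_{\rm last\ item}\big)+\sum_{\text{real premises }e}\Phi(e)a_e,\tag{S5}$$

*where a real premise is one between two real items. Suppose two closed tasks have the same groups and real premises, with the groups in different orders. If a pair $x$ of real items is tested with opposite labels in the two tasks, then $f(x)\approx0$ in both.*

*Proof.* Formula (S5) collects the contributions just defined. Its $\theta$ terms do not depend on the order of the groups. For real pairs, $f(x)=\Phi(x)^*\bar w$. So the coefficients of the real premises solve the same system in both tasks, with inputs equal up to $\approx$. By Lemma 1 the two vectors $\bar w$ agree up to $\approx$, and so do the two predictions on $x$. Both margins are nonnegative, so $f(x)\approx0$. $\square$

## Appendix B: Proof of the Main Theorem

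Fix a real premise $u>v$ with edge $e$, and any other real edge $x$. Make each item of $e\cup x$ a group of its own.

First take a closed task without an exception, and call its vector $\bar w_0$. The groups can be put in any order, so Lemma 4 gives
$$\Phi(x)^*\bar w_0\approx0,\qquad\Phi(e)^*\bar w_0\approx0 .$$

Next let $u$ be the group following $v$, add $u>v$ as an exception, and call the resulting vector $\bar w_1$. The edge $x$ contains an item outside $e$. This item can be made the first group or the last, which gives opposite labels in the extended test. Lemma 4 therefore gives $\Phi(x)^*\bar w_1\approx0$.

By (S5), $\bar w_1-\bar w_0\approx\Phi(e)a_e$. Consequently
$$\Phi(x)^*\Phi(e)a_e\approx0,\qquad a_e=F\big(\Phi(e)^*\Phi(e)a_e+z\big)\ \text{ with }z\approx0 .$$

Let $w_e$ be the weight vector learned from the premise $u>v$ alone. Its coefficients solve the last equation with $z=0$. Lemma 1 gives $\Phi(e)a_e\approx w_e$, so $\Phi(x)^*w_e\approx0$. This quantity does not depend on $L$. Hence
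$$\Phi(x)^*w_e=0\qquad\text{for every real edge }x\ne e .$$

Now take any task on real items and put $w=\sum_ew_e$, summing over its premises. On each trained edge $e$, this vector makes the same predictions as $w_e$. It therefore satisfies the dual equations and is the minimizer of (1). It predicts zero on every untrained pair. $\square$

## Appendix C: Proof of Theorem 2

Under side symmetry, the map $a_{(u,v)}\mapsto-a_{(v,u)}$ preserves the dual equations. By uniqueness it fixes their solution. Side symmetry also makes every $\phi(u,v)+\phi(v,u)$ orthogonal to every $\psi(u',v')$.

We may therefore replace $\phi$ by $\psi$ without changing any prediction. A premise $u>v$ then contributes $a\,\psi(u,v)$ to $w$, with a scalar coefficient $a=R(f(u,v))$. The function $R$ is nonincreasing and $2\beta$-Lipschitz, and $R(0)>0$.

### C.1 Necessity

The columns of $G$ are now $\pm\gamma$, and those of $U_u$ are $\pm\mu_u$, for some vectors $\gamma,\mu_u$.

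**There is no global feature.** Take a closed task with one real item. By (S4), $\bar w=2L\,Ga^\circ+O(\sqrt L)$. Since $G^*\bar w\approx g$ stays bounded, $Ga^\circ=0$. The two entries of $a^\circ$ are opposite, and they are nonzero because $F(0)\ne0$. Hence $G=0$.

It follows that $\theta_0=0$ and that $\theta_u^\pm$ are multiples of $\mu_u$. They are bounded by (S4). Take the limit in $L$ along the ultrafilter and keep the same names. The relations of Lemmas 3 and 4 become equalities. Put $\pi_u=\theta_u^-+\theta_u^+$.

**Each pair has a private direction.** Let $V$ be a finite set containing $u$ and $v$. With one group for each item of $V$, we have $\bar w_V=\sum_{i\in V}\pi_i$. By Lemma 4, this vector is orthogonal to $\psi(x)$ for every pair $x$ in $V$.

Merge $u$ and $v$ into the group $u>v$. By (S5), the new vector is $\bar w_V+\eta_{uv}$, where

$$\eta_{uv}=a_{uv}\psi(u,v)-\theta_u^+-\theta_v^-,\qquad a_{uv}=R\big(\langle\eta_{uv},\psi(u,v)\rangle\big).\tag{S6}$$

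By Lemma 1, these equations determine $a_{uv}$ independently of $V$. Lemma 4 shows that $\eta_{uv}$ is orthogonal to the feature of every other edge in $V$. Since $V$ is arbitrary, this holds for all other edges. It then holds for their weak limits $\mu_i$, and so for all $\theta_i^\pm$.

Write $z=\langle\eta_{uv},\psi(u,v)\rangle$. Then $\|\eta_{uv}\|^2=a_{uv}z$. If $a_{uv}=R(z)\le0$, then $z>0$ and $\eta_{uv}\ne0$, which contradicts this identity. So $a_{uv}>0$.

**The two halves at an item cancel.** The vector $\bar w_{\{u,v\}}=\pi_u+\pi_v$ is orthogonal to $\psi(u,v)$, $\eta_{uv}$ and $\eta_{vu}$. Add the first identity of (S6) for $(u,v)$ and for $(v,u)$, and take the inner product with this vector. The result is $\|\pi_u+\pi_v\|^2=0$. Applying this to three items gives $\pi_u=0$ for all $u$. In particular, $g_u=U_u^*\pi_u=0$.

Set $\sigma_u=\theta_u^+=-\theta_u^-$. The equations (S6) for $(u,v)$ and $(v,u)$ now give $a_{vu}=a_{uv}$ and $\eta_{vu}=-\eta_{uv}$. With $s_{uv}=1/a_{uv}$ and $\zeta_{uv}=s_{uv}\eta_{uv}$, they become (2) and (3). Each $\zeta_{uv}$ is orthogonal to all $\sigma_i$ and to the features of all other edges, hence to the other vectors $\zeta$.

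**Items are orthogonal.** Take the list consisting of $u$, a spacer, $v$, and a spacer. Let $a$ be the coefficient of its first premise. Along the ultrafilter, $\bar w-a\mu_u\to\pi_v=0$. Since $v$ is interior and $g_v=0$, Lemma 3 gives $a\langle\mu_u,\mu_v\rangle\to0$.

If $\langle\mu_u,\mu_v\rangle=0$, then $\sigma_u\perp\sigma_v$. Otherwise $a\to0$, and so $\bar w\to0$. The input to the first edge then tends to $0=g_u$, its value when $u$ is interior. Lemma 1, applied to the first half-spacer, gives $a\mu_u\to\theta_u^+$. Hence $\sigma_u=0$, and again $\sigma_u\perp\sigma_v$.

### C.2 Sufficiency

Assume (2) and (3). For a premise $e=(u>v)$, put $d_e=r_u-r_v$ and $j_e=1-s_ea_e$. Taking the inner product of $w=\sum_ea_e\psi(e)$ with $\sigma_v$ gives (4).

The dual equation is
$$a_e=R\big(s_ed_e+\|\zeta_e\|^2a_e\big).$$
At $d_e=0$ its solution is $1/s_e$, by (3). Since $R$ is strictly decreasing where it is positive, $j_e$ has the sign of $d_e$. By Lemma 1, $j_e$ is a $2\beta s_e^2$-Lipschitz function of $d_e$. We can thus write $j_e=k_ed_e$ with $0<k_e\le2\beta s_e^2$. As $\|\psi(e)\|\le1$, we have $k_e(C_u+C_v)\le2\beta$.

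On a plain list, index items and edges by position, and put $j_0=j_n=1$. Then (4) reads $r_i=C_i(j_{i-1}-j_i)$. Therefore

$$j_i=\frac{k_iC_i\,j_{i-1}+k_iC_{i+1}\,j_{i+1}}{1+k_i(C_i+C_{i+1})}.\tag{S7}$$

The two weights are nonnegative and sum to at most $\rho:=2\beta/(1+2\beta)<1$. So $j$ has no negative minimum. The ranks are therefore nonincreasing, and the model does not err.

If all $C_i>0$, then (S7) gives $j_i>0$ by induction from $j_0=1$. All test margins are then positive. A training margin is $s_ed_e+\|\zeta_e\|^2a_e$. If it were nonpositive, then $a_e\ge R(0)>0$, which would make it positive. So training margins are positive too.

In transverse patterning, $b=0$ and the solution is $r=0$, $a_e=1/s_e$. Its margins $\|\zeta_e\|^2/s_e$ are positive when $\zeta_e\neq0$. $\square$

## Appendix D: Proofs of Theorem 3 and Proposition 4

**Lemma 5.** *If (4) holds with $C_v\ge0$, arbitrary sources $b$, and each $j_e$ having the sign of $d_e$, then $|j_e|\le\|b\|_1$.*

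*Proof.* Let $e$ join $u$ and $v$ with $r_u>r_v$. If $r_u>0$, divide each equation (4) by its coefficient $C_i$ and sum over the items with $r_i\ge r_u$. These items have $C_i>0$. The sum of their sources equals $\sum r_i/C_i$ plus the absolute currents on all edges leaving the set, which include $e$. If $r_u\le0$, argue in the same way with the items satisfying $r_i\le r_v$. $\square$

**Proof of Theorem 3.** Theorem 2 applies. Two items with $\sigma=0$ would have test prediction zero, so there is at most one.

Suppose that $r_{q-1}\ge r_{p+1}$ along a sequence of tasks in which both sections grow without bound. Lemma 5 bounds all currents by $4$. By (4), the ranks of the fixed items $I_{q-1},\dots,I_{p+1}$ are bounded as well.

Equation (S7) holds for $1\le i\le q-2$. Read it as a random walk that survives each step with probability at most $\rho$ and stops at $0$ or $q-1$. This gives
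$$j_{q-2}=\tau j_{q-1}+O(\rho^{\,q-2}),\qquad0\le\tau\le\rho .$$
Hence $r_{q-1}=-C_{q-1}(1-\tau)j_{q-1}+o(1)$. Likewise $r_{p+1}=C_{p+1}(1-\tau')j_p+o(1)$ with $0\le\tau'\le\rho$.

Pass to a subsequence on which all these quantities converge. The limit satisfies (4) on the loop with its two attached edges, with positive coefficients $C_v'$. The only sources are $b_p=1$ and $b_q=-1$. Each current is still the same continuous, sign-preserving function of its rank difference.

Summing the equations gives $\sum_vr_v/C_v'=0$. Also $r\ne0$, since $b\ne0$. So $r$ has a positive maximum and a negative minimum. By (4), a positive maximum requires $b_v>0$ and a negative minimum requires $b_v<0$. Thus $r_q<0<r_p$.

If $r_{q-1}\ge0$, then $j_{q-1}>0$, and so $r_{q-1}=-C_{q-1}'j_{q-1}<0$. Hence $r_{q-1}<0$. In the same way $r_{p+1}>0$. This contradicts $r_{q-1}\ge r_{p+1}$. $\square$

**Proof of Proposition 4.** Take $\ell(z)=(1-z)^2/4$, so that $R(z)=1-z$. Let $\phi=\psi$ have the form (2) with
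$$s_{uv}=2^{\min(u,v)},\qquad\|\zeta_{uv}\|^2=s_{uv}-1,\qquad C_v=100\cdot2^v .$$
Then (3) and (4) hold, with $j_e=s_ed_e$.

Let $r^\circ$ drop by $1/s_e$ across each edge outside the loop. Let it vanish on the loop, or at the last item if there is no loop. Each item is the smaller endpoint of at most two list edges, so $|r_v^\circ|\le2$.

The difference $r^\circ-r$ solves (4) with sources $r_v^\circ/C_v$, whose absolute values sum to at most $0.02$. By Lemma 5, $j_e\ge0.98$ outside the loop and $|j_e|\le0.02$ on it. Ranks therefore decrease within each section, and
$$r_{q-1}-r_{p+1}\ge0.98\,(2^{-I_q}+2^{-I_p})-0.02\cdot2^{-\min(I_p,I_q)}>0 .$$
Training margins equal $1-(1-j_e)/s_e\ge0.49$. $\square$

## Appendix E: Proof of Theorem 5

### E.1 Reduction to the ranks

The linear stream computes $r^{(1)}_u+r^{(2)}_v$. The least sum of squared weights that produces it is $k\|(r^{(1)},r^{(2)})\|^{2/k}$. This follows from the inequality of arithmetic and geometric means, with equality for balanced rank-one layers.

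Optimizing $t$ divides each squared residual of the linear stream by $1+\alpha c$, and sets $t=0$ on untrained pairs.

The resulting objective is invariant under $(r^{(1)},r^{(2)})\mapsto(-r^{(2)},-r^{(1)})$. Averaging a point with its image does not increase the error, and strictly decreases the norm unless the two coincide. So every minimizer has $r^{(1)}=-r^{(2)}=:r$. This vector minimizes

$$\sum_e(1-d_e)^2+k\varepsilon\|r\|^{2/k},\qquad\varepsilon:=2^{1/k-1}(\alpha+1/c),\tag{S8}$$

where $d_e=r_u-r_v$ for the premise $e=(u>v)$. Test predictions are rank differences. Training margins are $m+(1-m)d_e$, with $m=\alpha c/(1+\alpha c)$.

If $r\ne0$, stationarity gives

$$\nu r_v=\sum_{e\text{ won by }v}(1-d_e)-\sum_{e\text{ lost by }v}(1-d_e),\qquad\nu:=\varepsilon\|r\|^{2/k-2}.\tag{S9}$$

### E.2 Three layers

Here $\varepsilon\le1/400$ and $m\ge1/2$. Call the edges outside the loop *bridges*. The differences $d_e$ sum to zero around the loop, so the loop's term in (S8) is smallest when its ranks are equal. If there are no bridges, then $r=0$ and all margins equal $m$.

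Otherwise, let $h\ge1$ be the length of the longest run of bridges. Compare $r$ with the ranking that drops by one across every bridge and vanishes on the loop, or at the last item if there is no loop. Its squared norm is at most $2h^3$. Hence
$$\sum_{\rm bridges}(1-d_e)^2\le3\varepsilon(2h^3)^{1/3}\le4\varepsilon h .$$

By Cauchy–Schwarz, $\sum|1-d_e|\le2\sqrt\varepsilon\,h\le h/10$ along the longest run. On its $h+1$ items, $r$ is therefore within $h/20$ of a line of slope $-1$. This gives
$$\|r\|\ge h\sqrt{h+1}\,\Big(\tfrac1{\sqrt{12}}-\tfrac1{20}\Big)\ge h^{3/2}/5 .$$

Every bridge cuts off at most $h$ items on its side away from the loop, or on either side in a plain list. Summing (S9) over these items yields
$$|1-d_e|\le\nu\sqrt h\,\|r\|=\varepsilon\sqrt h\,\|r\|^{-1/3}\le2\varepsilon .$$

On the loop, (S9) has the form (4), with $C_v=1/\nu$ and $j_e=d_e$. Its sources come from at most two bridges and have total absolute value at most $4\varepsilon$. By Lemma 5, $|d_e|\le4\varepsilon$ on every loop edge, including the exception.

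All training margins are thus at least $1/2-2\varepsilon\ge0.49$. The items of an extended test pair are joined by at least one bridge, all traversed in the correct direction, and at most one use of the exception edge. Its margin is at least $1-6\varepsilon\ge0.98$.

### E.3 Two layers

Take $p=q+2$ and $n=2q+1$. If $r=0$, all test predictions vanish and the test is not passed.

Otherwise (S9) reads $(\Delta+\nu)r=b$, where $\Delta$ is the Laplacian of the premise graph, $\|b\|_1=4$ and $\nu=\varepsilon/\|r\|$. By uniqueness, $r$ changes sign under reflection of the list. In particular, $r_{q+1}=0$ and $r_{p+1}=-r_{q-1}$.

Put $M=\|r\|_\infty$. Multiplying the equation by $r$ gives $\|d\|^2+\varepsilon\|r\|\le4M$. Telescoping $r_i^2$ from item $q+1$ gives
$$M^2\le2\|r\|\,\|d\|\le16M^{3/2}/\varepsilon .$$
Hence $\|r\|\le1024/\varepsilon^3$ and $\nu\ge\varepsilon^4/1024$, independently of $q$.

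On the first $q$ items, the equation becomes $Ar=e_1-e_q$. Here $e_i$ are the coordinate vectors, and $A$ is the path Laplacian plus $\nu\,\mathrm{Id}+3e_qe_q^\top$. The vector $\xi=A^{-1}e_{q-1}$ is positive, and $r_{q-1}=\xi_1-\xi_q$.

The first $q-2$ rows of $A\xi=e_{q-1}$ give $\xi_{i+1}\ge(1+\nu)\xi_i$ for $i\le q-2$. The last row gives $\xi_q=\xi_{q-1}/(4+\nu)$. Therefore
$$\xi_q\ge\frac{1+(q-2)\nu}{4+\nu}\,\xi_1>\xi_1\qquad\text{whenever }(q-3)\nu>3 .$$
For $q>3+3072/\varepsilon^4$, we conclude that $f(I_{q-1},I_{p+1})=2r_{q-1}<0$. $\square$
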